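\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hh}{\widehat h}
\newcommand{\hI}{\widehat I}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\oPhi}{\overline\Phi}

\title{Exceptional Times and Peaks of Reflecting Coupled Brownian Motions with Applications to Shortest Remaining Processing Time Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Pena and Puha (2025) attach a queue length $Z_t$ to reflecting coupled Brownian motions with a general drift function $\mu$. They show that it is almost surely finite at each fixed time when $\int_0^\infty da/(a^2\mu(a))<\infty$. We show that this conclusion cannot be made uniform in time under their hypothesis, and we find the exact condition under which it can. The process $Z$ is finite and continuous if and only if $\int_0^1\sup_{x\le a}(x\mu(x))^{-1}\,da/a<\infty$. If the first condition holds and the second fails, then $Z_t=\infty$ on a dense random set of times of Hausdorff dimension one. We give explicit drift functions of this kind. We also construct shortest remaining processing time (SRPT) queues whose scaled queue length, along a sequence of loads, converges at fixed times while its peak diverges on every interval. For the process started from zero, we determine the expected peak on $[0,T]$ up to universal factors. Finally, consider the heavy tailed SRPT scaling limit of Banerjee, Budhiraja and Puha (2022), started from zero, and let the tail index decrease to two with the other parameters fixed. The queue length at a fixed positive time then concentrates at the stationary mean, whereas its peak on $[0,T]$ concentrates at exactly eight times that mean.
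\end{abstract}

\noindent\textbf{Keywords:} Coupled Brownian Motions, Shortest Remaining Processing Time Queue, Exceptional Times, Integral Test, Concave Majorant, Peak Queue Length.

\section{Introduction}

Fix a standard Brownian motion $B$ and a constant $\sigma\in(0,\infty)$. Following Jin, Pena and Puha \cite{JPP}, call $\mu:(0,\infty)\to(0,\infty)$ a \emph{drift function} if it is continuous and strictly decreasing and $\mu(0+)=\infty$. For $t\ge0$ and $a>0$, set
\begin{equation}\label{def:W}
W_t(a):=\sup_{0\le u\le t}\big(\sigma(B_t-B_u)-\mu(a)(t-u)\big),
\qquad Z_t:=\int_0^\infty\frac{W_t(x)}{x^2}\,dx\in[0,\infty].
\end{equation}
The processes $W_\cdot(a)$ are the \emph{reflecting coupled Brownian motions} (RCBM) started from zero, and $Z$ is their \emph{queue length}.

These objects come from the shortest remaining processing time (SRPT) queue. When the processing times have a regularly varying tail of index $-(p+1)$ with $p>1$, Banerjee, Budhiraja and Puha \cite{BBP} proved that the scaled queue length converges in heavy traffic, as a process, to $Z$ with $\mu(a)=\kappa+\tilde\lambda a^{-p}$. In that limit, $W_t(a)$ is the work held by jobs of size at most $a$. The paper \cite{JPP} develops the theory for every drift function with $\int_0^\infty da/(a^2\mu(a))<\infty$. Its Theorem 3.1(ii) states that the measure of total mass $Z_t$ that describes the jobs in the system is finite for all $t$, and that it converges in distribution as $t\to\infty$. Over bounded time intervals, the part of this hypothesis that matters is
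\begin{equation}\label{A}
\int_0^1\frac{1}{a\mu(a)}\,\frac{da}{a}<\infty,
\end{equation}
and the two conditions coincide when $\mu(\infty)>0$.

The finiteness proved in \cite{JPP} holds almost surely for each fixed $t$. To regard $Z$ as a real valued process, or to discuss buffer sizes, one needs it for all $t$ simultaneously. We show that this improvement is false under \eqref{A}. It holds precisely when
\begin{equation}\label{Astar}
\int_0^1\Big(\sup_{0<x\le a}\frac{1}{x\mu(x)}\Big)\frac{da}{a}<\infty,
\end{equation}
and then $Z$ is continuous. If \eqref{A} holds and \eqref{Astar} fails, then in every time interval the queue length is infinite on a set of Hausdorff dimension one (Theorem \ref{thm:test}). An example satisfying the hypothesis of \cite{JPP} is
\begin{equation}\label{example}
\frac1{\mu(a)}=\sum_{k=1}^\infty 2^{-k}\,\frac{a_ka^2}{a^2+a_k^2},\qquad a_k=\exp(-2^k).
\end{equation}
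The convergence theorems of \cite{JPP} concern fixed times and are not affected.

The test \eqref{Astar} comes from bounds on the peak $\sup_{t\le T}Z_t$ that are uniform over drift functions (Theorem \ref{thm:peak}). There are two lower bounds, with leading constants $4$ and $8$, and neither constant can be increased. The second one applies to the limit in \cite{BBP}. As $p$ decreases to one with the other parameters fixed, $Z_t$ concentrates at the stationary mean for each $t>0$, but its peak on $[0,T]$ concentrates at eight times that mean (Corollary \ref{cor:eight}). The explosive drift functions are relevant to queues as well. Each one with $\mu(\infty)>0$ arises, along a sequence of loads, from an $M/G/1$ SRPT queue whose processing times have all exponential moments. For these queues the finite dimensional distributions converge, but the scaled peak diverges under every service discipline (Theorem \ref{thm:queue}).

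Our starting point is Groeneboom's Poisson description of the concave majorant of Brownian motion \cite{Groeneboom}; see also \cite{OP}. It has been used to study integral functionals of the majorant seen from a fixed origin, for example in \cite{Nikitin}. Here the origin moves, and we optimize over it. The exceptional times are related to the fast times of Orey and Taylor \cite{OT}, although ours require an excess that accumulates over infinitely many prescribed scales. The closest discrete problems concern sums of independent variables along the rays of a tree \cite{ADGO,LL}. An integral test separating continuity from exceptional times appears, for a different process, in \cite{Kou}, and the growth of queue peaks with the time horizon in stochastic networks is studied in \cite{LTX}. We borrow the energy method for random Cantor sets \cite{MP} and the embedded branching process argument for branching random walks \cite{Biggins}. We know of no earlier pathwise criterion or peak estimate for the RCBM queue length.

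Section \ref{sec:model} completes the description of the model. Section \ref{sec:main} states the results for general drift functions, and Section \ref{sec:SRPT} applies them to SRPT queues. Section \ref{sec:proofs} contains the proofs.

\subsection{Notation}
We write $x^+=\max(x,0)$ and $x\vee y=\max(x,y)$. The standard normal density and upper tail are $\phi$ and $\oPhi$. The space $\bM$ of finite nonnegative Borel measures on $\R_+=[0,\infty)$ carries the weak topology. Hausdorff dimension is denoted by $\dim$, and rcll means right continuous with left limits. Intervals have positive length. The constants $c,C\in(0,\infty)$ may change from line to line. For $\theta<1/2$, we put
\[
\Lambda(\theta):=(1-2\theta)^{-1/2}-1 .
\]

\section{Reflecting Coupled Brownian Motions}\label{sec:model}

An \emph{initial condition} is a continuous nondecreasing function $w:\R_+\to\R_+$, possibly random and independent of $B$, with $w(0)=0$ and $\int_0^\infty w(x)x^{-2}dx<\infty$ almost surely. This includes the initial conditions of \cite{JPP}. The RCBM started from $w$ are
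\[
W_t^w(a):=\big(w(a)+\sigma B_t-\mu(a)t\big)\vee W_t(a).
\]
Let $\cZ_t^w(dx):=x^{-1}dW_t^w(x)$ on $(0,\infty)$, with no mass at zero. By Tonelli's theorem,
\begin{equation}\label{eq:cZ}
\cZ_t^w([0,a])=\int_0^a\frac{W_t^w(x)}{x^2}dx+\frac{W_t^w(a)}a,
\qquad Z_t^w:=\cZ_t^w(\R_+)=\int_0^\infty\frac{W_t^w(x)}{x^2}dx .
\end{equation}
Thus $\cZ^w$ is the measure valued process of \cite{JPP}. The corresponding stationary objects are
\[
M_*(a):=\sup_{t\ge0}(\sigma B_t-\mu(a)t),\qquad Z_*:=\int_0^\infty\frac{M_*(x)}{x^2}dx .
\]
The variable $M_*(a)$ is exponential with mean $\sigma^2/(2\mu(a))$. By time reversal, for each fixed $t$,
\begin{equation}\label{eq:reversal}
W_t(\cdot)\ \text{ has the same distribution as }\ M_t(\cdot):=\sup_{u\le t}(\sigma B_u-\mu(\cdot)u)\le M_*(\cdot).
\end{equation}

For $\varepsilon\ge0$ and $s>0$, define the truncated queue length and its \emph{profile} by
\begin{equation}\label{def:h}
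Z_t(\varepsilon):=\int_\varepsilon^\infty\frac{W_t(x)}{x^2}dx,
\qquad h_\varepsilon(s):=\frac1{s^2}\int_\varepsilon^\infty\frac{(s-\mu(x))^+}{x^2}dx .
\end{equation}
Then $Z_t(0)=Z_t$. For $\varepsilon>0$, the process $Z_\cdot(\varepsilon)$ is finite and continuous by dominated convergence. The profile enters through the following known result.

\begin{prop}[{\cite[Theorem 2.1]{Groeneboom}}]\label{prop:G}
The least concave majorant of $B$ on $[0,\infty)$ is piecewise linear. The slopes $S_i$ and durations $L_i$ of its pieces form a Poisson process on $(0,\infty)^2$ with intensity $l^{-1/2}\phi(s\sqrt l)\,ds\,dl$.
\end{prop}

Put $Y_i=S_i^2L_i$. A change of variables shows that the $S_i$ form a Poisson process of intensity $ds/s$, and that the $Y_i$ are independent marks with the $\chi_1^2$ distribution. In particular, $\E[e^{\theta Y_i}]-1=\Lambda(\theta)$. Replacing $B$ by its concave majorant does not change $\sup_t(B_t-\nu t)$, so
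\begin{equation}\label{eq:Poisson}
M(\nu):=\sup_{t\ge0}(B_t-\nu t)=\sum_i\frac{(S_i-\nu)^+}{S_i^2}\,Y_i,\qquad \nu>0 .
\end{equation}
Hence $Z_*=\sigma^2\sum_ih_0(\sigma S_i)Y_i$. If \eqref{A} holds and $\mu(\infty)>0$, Campbell's formulas give
\begin{equation}\label{eq:moments}
\E[Z_*]=\sigma^2\int_0^\infty h_0(s)\frac{ds}s,
\qquad \operatorname{Var}[Z_*]=3\sigma^4\int_0^\infty h_0(s)^2\frac{ds}s .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{An Integral Test for Exceptional Times}

\begin{thm}\label{thm:test}
Let $\mu$ be a drift function and let $w$ be an initial condition.
\begin{itemize}
\item[(i)] If \eqref{Astar} holds, then almost surely $Z_t^w<\infty$ for all $t\ge0$ and $t\mapsto\cZ_t^w$ is continuous in $\bM$.
\item[(ii)] Suppose that \eqref{A} holds and \eqref{Astar} fails. Then $\P(Z_t^w<\infty)=1$ for each $t\ge0$. However, almost surely,
\[
\mathcal E:=\{t\ge0:Z_t^w=\infty\}
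\]
is a dense $G_\delta$ set of Lebesgue measure zero, and $\dim(\mathcal E\cap J)=1$ for every interval $J\subseteq\R_+$. The process $\cZ^w$ has no rcll modification with values in $\bM$.
\item[(iii)] If \eqref{A} fails, then $\P(Z_t^w=\infty)=1$ for each $t>0$, and $\P(Z_*=\infty)=1$.
\end{itemize}
\end{thm}

Part (iii) shows that \eqref{A} cannot be weakened at fixed times. The next result measures the gap between \eqref{A} and \eqref{Astar}: a logarithmic weight closes it, and no weight of smaller order does.

\begin{prop}\label{prop:log}
\begin{itemize}
\item[(i)] If $\int_0^1\frac{\log(1/a)}{a^2\mu(a)}da<\infty$, then \eqref{Astar} holds.
\item[(ii)] Let $\psi:\R_+\to[1,\infty)$ be nondecreasing with $\psi(u)/u\to0$ as $u\to\infty$. There is a drift function with $\mu(\infty)>0$ and $\int_0^1\frac{\psi(\log(1/a))}{a^2\mu(a)}da<\infty$ for which \eqref{Astar} fails. For $\psi(u)=(1+u)^\beta$ with $0\le\beta<1$, one may take \eqref{example}.
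\end{itemize}
\end{prop}

\subsection{The Size of the Peak}

Fix $T\in(0,\infty)$ and $\varepsilon\ge0$. Let $\nu_T=\sigma/\sqrt T$, let $\hh_\varepsilon(s)=\sup_{u\ge s}h_\varepsilon(u)$, and define
\begin{equation}\label{def:I}
I_\varepsilon:=\sigma^2\int_{\nu_T}^\infty h_\varepsilon(s)\frac{ds}s,\qquad
\hI_\varepsilon:=\sigma^2\int_{\nu_T}^\infty\hh_\varepsilon(s)\frac{ds}s,\qquad
H_\varepsilon:=\sigma^2\,\hh_\varepsilon(\nu_T).
\end{equation}
We will see that $H_\varepsilon\le I_\varepsilon\le\hI_\varepsilon$. All three are finite for $\varepsilon>0$, because $h_\varepsilon(s)\le1/(\varepsilon s)$. By Lemma \ref{lem:equiv}, $I_0<\infty$ is equivalent to \eqref{A}, and $\hI_0<\infty$ is equivalent to \eqref{Astar}.

\begin{thm}\label{thm:peak}
There is an absolute constant $C$, and for each $\eta\in(0,1)$ there is a constant $C_\eta$ depending only on $\eta$, such that the following hold whenever $I_\varepsilon<\infty$.
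\begin{itemize}
\item[(i)] $\E\big[\sup_{t\le T}Z_t(\varepsilon)\big]\ge(4-\eta)\hI_\varepsilon-C_\eta H_\varepsilon$.
\item[(ii)] $\E\big[\sup_{t\le T}Z_t(\varepsilon)\big]\ge(8-\eta)I_\varepsilon-C_\eta H_\varepsilon$.
\item[(iii)] If $\hI_\varepsilon<\infty$, then for every $\theta\in(0,1/2)$,
\[
\E\Big[\Big(\theta\sup_{t\le T}Z_t(\varepsilon)-2\hI_\varepsilon-\Lambda(\theta)I_\varepsilon\Big)^+\Big]\le CH_\varepsilon .
\]
\item[(iv)] $C^{-1}\hI_\varepsilon\le\E\big[\sup_{t\le T}Z_t(\varepsilon)\big]\le8\hI_\varepsilon+CH_\varepsilon\le(8+C)\hI_\varepsilon$.
\end{itemize}
\end{thm}

Here is an informal reason for the appearance of $\hh_\varepsilon$. Looking backward from time $t$, pieces of slope about $s$ are determined on the time scale $s^{-2}$, so a unit interval offers about $s^2$ trials. The best $t$ can therefore add about $4\log s$ to the sum of the marks with slopes up to $s$. An allowance that is not used at one slope can be saved for a larger slope, where the profile may be higher.

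\begin{cor}\label{cor:general}
Suppose that \eqref{A} holds.
\begin{itemize}
\item[(i)] If \eqref{Astar} fails, then for every $T>0$, $\ \sup_{t\le T}Z_t(\varepsilon)/\hI_\varepsilon\to4$ in $L^1$ as $\varepsilon\to0^+$.
\item[(ii)] If $\mu(\infty)>0$ and $T\ge\sigma^2/\mu(\infty)^2$, then for every $\eta\in(0,1)$,
\[
\E\Big[\sup_{t\le T}Z_t\Big]\ge(8-\eta)\E[Z_*]-C_\eta\sqrt{\operatorname{Var}[Z_*]} .
\]
\end{itemize}
\end{cor}

Corollaries \ref{cor:general}(i) and \ref{cor:eight} show that the constants $4$ and $8$ in Theorem \ref{thm:peak} are optimal. We do not identify the leading constant for profiles that lie between these two regimes.

\section{Application to SRPT Queues}\label{sec:SRPT}

An SRPT server works at unit rate on a job with the least remaining work, preempting when necessary. For given arrivals and processing times, no discipline has fewer jobs in the system at any time \cite{Schrage}. A lower bound on the SRPT peak therefore applies to every discipline.

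\subsection{The Peak of the Scaling Limit for Heavy Tails}

Let $\kappa,\tilde\lambda,\tilde\sigma>0$ and $p>1$. Write $\tZ$ and $\tZ_*$ for $Z$ and $Z_*$ when $\sigma=\tilde\sigma$ and the drift function is $\tilde\mu(a)=\kappa+\tilde\lambda a^{-p}$. By \cite[Theorem 2]{BBP}, $\tZ$ is the heavy traffic limit of the queue length for initially empty SRPT queues with tail index $p+1$. Substituting $y=1/x$ in \eqref{def:h} gives
\begin{equation}\label{eq:hp}
h_0(s)=\frac p{p+1}\,\tilde\lambda^{-1/p}\,\frac{((s-\kappa)^+)^{1+1/p}}{s^2}.
\end{equation}
As observed in \cite[Remark 4.4]{JPP}, and as \eqref{eq:moments} confirms, $(p-1)\E[\tZ_*]\to\tilde\sigma^2/(2\tilde\lambda)$ as $p\to1^+$.

\begin{cor}\label{cor:eight}
Fix $\kappa,\tilde\lambda,\tilde\sigma,T\in(0,\infty)$. As $p\to1^+$,
\[
\frac{\tZ_*}{\E[\tZ_*]}\to1,\qquad
\frac{\tZ_T}{\E[\tZ_*]}\to1,\qquad
\frac{\sup_{t\le T}\tZ_t}{\E[\tZ_*]}\to8\qquad\text{in }L^1 .
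\]
\end{cor}

Thus, if the heavy traffic limit is taken first and $p$ then tends to one, the stationary distribution becomes relatively concentrated and yet underestimates the required buffer by a factor of eight.

\begin{rem}
Evaluating \eqref{eq:moments} with \eqref{eq:hp} gives the variance formula of \cite[Corollary 4.3]{JPP} with $p^2+2p$ in place of $p^2+2p+2$. At $p=2$ the value is $\tilde\sigma^4/(3\kappa\tilde\lambda)$. The discrepancy comes from a change of sign of the term $\tilde\lambda a^{-p}/(p+1)$ in \cite[Section 5.4]{JPP}. We use only \eqref{eq:moments}.
\end{rem}

\subsection{Queues with Explosive Scaling Limits}

\begin{thm}\label{thm:queue}
Let $\mu$ be a drift function with $\kappa:=\mu(\infty)>0$ that satisfies \eqref{A} but not \eqref{Astar}. There are a continuous distribution $F$ on $[1,\infty)$ with all exponential moments, and sequences $r_n,c_n\to\infty$, with the following properties. For large $n$, let $Q^n$ be the queue length of the initially empty $M/G/1$ SRPT queue with processing time distribution $F$ and load $1-\kappa/r_n$. Set $\tQ_t^n=(c_n/r_n)Q^n_{r_n^2t}$.
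\begin{itemize}
\item[(i)] The finite dimensional distributions of $\tQ^n$ converge to those of $Z$ with drift function $\mu$ and $\sigma^2=\int x^2dF/\int x\,dF$. Moreover, $\limsup_n\sup_{t\ge0}\E[\tQ^n_t]<\infty$.
\item[(ii)] For every interval $J\subseteq\R_+$, $\ \sup_{t\in J}\tQ_t^n\to\infty$ in probability. This remains true if SRPT is replaced by any other discipline.
\end{itemize}
\end{thm}

Process level limits are known for regularly varying tails with $p>1$ \cite{BBP} and for rapidly varying tails \cite{JiPuha}. Theorem \ref{thm:queue} shows that, without such regularity, even exponential moments do not allow one to pass from finite dimensional convergence to convergence of processes.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

For $\nu\ge0$ and a nonzero locally finite measure $m$ on $\R_+$, define
\[
R_t(\nu):=\sup_{0\le u\le t}\big(B_t-B_u-\nu(t-u)\big),\qquad
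R_t[m]:=\int R_t(\nu)\,m(d\nu),\qquad
\cP(m):=\E\Big[\sup_{t\le1}R_t[m]\Big].
\]
Also let $h_m(s)=s^{-2}\int(s-\nu)^+m(d\nu)$ and $\hh_m(s)=\sup_{u\ge s}h_m(u)$, and set
\[
I(m):=\int_1^\infty h_m(s)\frac{ds}s,\qquad
\hI(m):=\int_1^\infty\hh_m(s)\frac{ds}s,\qquad H(m):=\hh_m(1).
\]
The function $h_m$ is continuous on $(0,\infty)$ and positive for large $s$. From its definition and Tonelli's theorem,
\begin{align}
h_m(s)&\le\frac{m([0,s])}s\le4h_m(2s),\label{F1}\\
I(m)&=\int_{[0,1]}\Big(1-\frac\nu2\Big)m(d\nu)+\int_{(1,\infty)}\frac{m(d\nu)}{2\nu}.\label{F2}
\end{align}
Since $sh_m(s)$ is nondecreasing, $h_m(s)\le\int_s^\infty h_m(u)\,du/u$. Hence $H(m)\le I(m)\le\hI(m)$, and $h_m(s)\to0$ as $s\to\infty$ if $I(m)<\infty$.

Given $\sigma,\mu,T$ and $\varepsilon$, let the \emph{associated measure} $m$ be $\sigma\sqrt T$ times the image of $x^{-2}1_{\{x>\varepsilon\}}dx$ under $x\mapsto\mu(x)/\nu_T$. By Brownian scaling, $(Z_{Tt}(\varepsilon),t\ge0)$ has the distribution of $(R_t[m],t\ge0)$, and the two processes are equal when $T=1$. Moreover, $h_m(s)=\sigma^2h_\varepsilon(\nu_Ts)$, so $I(m),\hI(m),H(m)$ are the quantities in \eqref{def:I}. It therefore suffices to prove Theorem \ref{thm:peak} for $R[m]$ on $[0,1]$, with $m$ arbitrary.

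We will often restart $B$. For $b\ge1$, let $m^{(b)}$ be $b^{-1}$ times the image of $m$ under $\nu\mapsto\nu/b$. Then $h_{m^{(b)}}(s)=h_m(bs)$. If $I(m)<\infty$, it follows that
\begin{equation}\label{eq:scaled}
I(m^{(b)})\le I(m),\qquad H(m^{(b)})\le H(m),\qquad \hI(m^{(b)})\ge\hI(m)-H(m)\log b .
\end{equation}
For $u\ge0$, let $R'$ be built from the Brownian motion $B'_t=b(B_{u+t/b^2}-B_u)$. Restricting the supremum in the definition of $R$ to times after $u$ gives
\begin{equation}\label{eq:restart}
R_{u+t/b^2}(\nu)\ge b^{-1}R_t'(\nu/b),\qquad R_{u+t/b^2}[m]\ge R_t'[m^{(b)}].
\end{equation}
In particular, $\cP(m)\ge\cP(m^{(b)})$. We also record that, by time inversion and the reflection principle,
\begin{equation}\label{eq:late}
\P\Big(\sup_{u\ge t}(B_u-\nu u)\ge0\Big)=2\oPhi(\nu\sqrt t),\qquad \nu,t>0 .
\end{equation}
Finally, let $\varphi(x)=1/(x\mu(x))$ and $\varphi^\uparrow(a)=\sup_{x\le a}\varphi(x)$. Since $\mu$ decreases,
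\begin{equation}\label{eq:phi}
\varphi(x)\le2\int_x^{2x}\frac{dy}{y^2\mu(y)} .
\end{equation}

\begin{lem}\label{lem:equiv}
For every $T>0$, $I_0<\infty$ if and only if \eqref{A} holds, and $\hI_0<\infty$ if and only if \eqref{Astar} holds.
\end{lem}

\begin{proof}
The first assertion follows from \eqref{F2}. For the associated measure and $\nu_Ts\ge\mu(1)$, we have $m([0,s])/s=\sigma^2\varphi(\mu^{-1}(\nu_Ts))$. By \eqref{F1}, $\hI_0<\infty$ if and only if
\begin{equation}\label{eq:slopeform}
\int_{\mu(1)}^\infty\varphi^\uparrow(\mu^{-1}(s))\frac{ds}s<\infty .
\end{equation}
Both \eqref{Astar} and \eqref{eq:slopeform} fail unless $\varphi(0+)=0$, so assume this. For $0<y<\varphi^\uparrow(1)$, let $a_y$ be the least $x$ with $\varphi(x)=y$. Integrating over level sets, the integrals in \eqref{Astar} and \eqref{eq:slopeform} are
\[
\int_0^{\varphi^\uparrow(1)}\log\frac1{a_y}\,dy\qquad\text{and}\qquad
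\int_0^{\varphi^\uparrow(1)}\log\frac{\mu(a_y)}{\mu(1)}\,dy .
\]
Since $\mu(a_y)=1/(ya_y)$, the integrands differ by $\log(y\mu(1))$, which is integrable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}(iii)}

Suppose that $\hI(m)<\infty$. For $b>1$, let
\[
m_b(d\nu):=1_{(1,b]}(\nu)\,\frac{m(d\nu)}{\hh_m(\nu)} .
\]
Because $\hh_m$ is nonincreasing, $h_{m_b}\le h_m/\hh_m\le1$ on $[1,\infty)$. Also $h_{m_b}=0$ on $(0,1]$, and $m_b$ has total mass at most $4b$ by \eqref{F1}. Time reversal, \eqref{eq:Poisson} and the exponential formula for Poisson processes give, for each $t$,
\[
\log\E\big[e^{\theta R_t[m_b]}\big]\le\int_1^\infty\Lambda(\theta h_{m_b}(s))\frac{ds}s\le\Lambda(\theta)I(m_b).
\]
The second inequality uses the convexity of $\Lambda$ and $\Lambda(0)=0$.

Divide $[0,1]$ into $n=\lceil b^2\rceil\le2b^2$ equal cells. Let $t_j$ be the left endpoint of cell $j$, and let $\omega_j$ be the oscillation of $B$ on it. For $t$ in that cell, $R_t(\nu)\le R_{t_j}(\nu)+\omega_j$, and so $R_t[m_b]\le R_{t_j}[m_b]+4b\omega_j$. The two terms are independent, and $\sqrt n\,\omega_j$ is distributed as the oscillation $\omega$ of $B$ on $[0,1]$. Summing over the cells,
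\[
\E\Big[\exp\Big(\theta\sup_{t\le1}R_t[m_b]\Big)\Big]\le2b^2e^{\Lambda(\theta)I(m_b)}\,\E[e^{2\omega}].
\]
Since $x^+\le e^x$, we obtain
\begin{equation}\label{eq:layer}
\E\Big[\Big(\theta\sup_{t\le1}R_t[m_b]-2\log b-\Lambda(\theta)I(m_b)\Big)^+\Big]\le2\E[e^{2\omega}]<\infty .
\end{equation}

The function $\hh_m$ is continuous and decreases to zero. Let $\rho$ be the measure on $(1,\infty)$ with $\rho([s,\infty))=\hh_m(s)$ for $s>1$. Its total mass is $H(m)$, and
\[
\int m_b\,\rho(db)=1_{(1,\infty)}m,\qquad
\int\log b\,\rho(db)=\hI(m),\qquad
\int I(m_b)\,\rho(db)\le I(m).
\]
By \eqref{F1}, the restriction of $m$ to $[0,1]$ contributes at most $4H(m)\omega$ to $\sup_{t\le1}R_t[m]$. Integrating \eqref{eq:layer} against $\rho$ now proves (iii). \qed

\medskip
Taking $\theta=3/8$, for which $\Lambda(\theta)=1$, gives
\begin{equation}\label{eq:upper8}
\E\Big[\Big(\sup_{t\le1}R_t[m]-8\hI(m)\Big)^+\Big]\le CH(m),
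\qquad\text{and hence}\qquad \cP(m)\le C\hI(m).
\end{equation}

\subsection{A Construction with Nested Intervals}

Both lower bounds use the following construction. Given integers $N_1,N_2,\ldots\ge2$, put $\ell_0=1$ and $\ell_k=\ell_{k-1}/N_k$. The interval $[0,1]$ has level zero. Each interval $J$ of level $k-1$ is divided into $N_k$ closed intervals of length $\ell_k$, its \emph{children}, which are numbered from left to right and have level $k$. Let $\zeta_i^J$ be the increment of $B$ over child $i$, divided by $\sqrt{\ell_k}$. Let $\bar\zeta^J$ be the average of these variables, and put
\[
\xi_i^J:=\zeta_i^J-\bar\zeta^J .
\]
The vectors $\xi^J$, over all $J$ of all levels, and the variable $B_1$ are independent, because they are Wiener integrals of functions from mutually orthogonal subspaces. For a single $J$, we drop the superscript. The $\zeta_i$ are then independent standard normal variables, and $\bar\zeta$ is independent of $\xi$.

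We will declare some children of $J$ \emph{good} by a rule that depends only on $\xi^J$ and the level. A good child $i$ will always satisfy
\begin{equation}\label{eq:adm}
\xi_i\ge0\qquad\text{and}\qquad\xi_1+\dots+\xi_{i-1}\ge0 .
\end{equation}
The interval $[0,1]$ is \emph{retained}, and so is every good child of a retained interval. Suppose that $B_1\ge0$ and that $J_k=[u_k,u_k+\ell_k]$, $k\ge0$, is a nested chain of retained intervals shrinking to $t$. By induction, the first condition in \eqref{eq:adm} shows that the increment of $B$ over each $J_k$ is nonnegative. The second condition then shows that $B_{u_k}$ is nondecreasing in $k$. Therefore
\begin{equation}\label{eq:chain}
\zeta^{J_k}\ge\xi^{J_k}\ \text{coordinatewise}\qquad\text{and}\qquad B_t\ge B_{u_k},\qquad k\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:peak}(i) and (iv)}

\begin{lem}\label{lem:sparse}
Let $\alpha,\gamma>0$ with $\alpha+\gamma<1$. There are $L_0\ge1$ and $c_0\in(0,1)$, depending only on $\alpha$ and $\gamma$, with the following property. Suppose that $1=s_0<s_1<\cdots$ and that $d_k:=\log(s_k/s_{k-1})\ge L_0$ for all $k\ge1$. Then, on an event of probability at least $c_0$ determined by $(B_t,t\le1)$, there is a compact set $K\subseteq[0,1]$ with $\dim K\ge\alpha$ and
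\begin{equation}\label{eq:sparse}
R_t(\nu)\ge4\gamma d_k\frac{(s_k-\nu)^+}{s_k^2}\qquad\text{for all }t\in K,\ k\ge1,\ \nu\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Choose $\delta\in(0,1/2)$ and $\beta$ with $\gamma(1+\delta)^2<\beta<1-\alpha$. Constants in this proof depend only on these parameters. Define recursively
\[
N_k=\Big\lfloor\frac{s_k^2\ell_{k-1}}{4\gamma d_k}\Big\rfloor .
\]
If $L_0$ is large, then induction from $s_0^2\ell_0=1$ shows that
\begin{equation}\label{eq:Nk}
N_k\ge\frac{e^{2d_k}}{8d_k},\qquad 1\le4\gamma d_k\le s_k^2\ell_k\le4\gamma d_k+1 .
\end{equation}
Let $y_k=(1+\delta)s_k\sqrt{\ell_k}$ and $q_k=\oPhi(y_k)$. Then $y_k^2/2\le2\gamma(1+\delta)^2d_k+2$. By increasing $L_0$, we can ensure, uniformly in $k$, that $\delta N_k\ge4$, that $y_k+2\le\sqrt{N_k}$, and that $q_kN_k^\beta$ exceeds any prescribed constant.

Call a child $i$ of level $k$ good if $i$ is even, $i\le\delta N_k$, \eqref{eq:adm} holds, and $\xi_{i-1}\ge y_k$. For even $i\le\delta N_k$, consider the independent events
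\[
\sum_{j\le i-2}\zeta_j\in[0,\sqrt{N_k}],\qquad
\zeta_{i-1}\in[y_k,y_k+1],\qquad \zeta_i\in[0,1],\qquad
\sum_{j>i}\zeta_j\le-2\sqrt{N_k}.
\]
Their intersection has probability at least $cq_k$. On it $\bar\zeta\le0$, so $\xi\ge\zeta$ and child $i$ is good. Thus the expected proportion $\pi_k$ of good children satisfies $\pi_k\ge cq_k\ge N_k^{-\beta}$. Consequently, with $\Pi_0=1$,
\[
\Pi_k:=\pi_1\cdots\pi_k\ge\ell_k^\beta .
\]
If two children $i\ne j$ are good and the independent event $\{\bar\zeta\ge0\}$ occurs, then $\zeta_{i-1},\zeta_{j-1}\ge y_k$. Hence
\[
\P(i\text{ and }j\text{ are good})\le2q_k^2\le C\pi_k^2 .
\]

Let $K_n$ be the union of the retained intervals of level $n$. Let $\varrho_n$ be Lebesgue measure on $K_n$ divided by $\Pi_n$, so that its total mass has mean one. Consider the energy
\[
\mathcal D_n:=\iint|x-y|^{-\alpha}\varrho_n(dx)\varrho_n(dy)\ge\varrho_n([0,1])^2 .
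\]
The expected number of retained intervals of level $k-1$ is $\Pi_{k-1}/\ell_{k-1}$. Given that two children $i\ne j$ of such an interval are good, their $\varrho_n$ masses are independent with mean $\ell_k/\Pi_k$, for $n\ge k$. Since $i$ and $j$ are even, these children are at distance at least $|i-j|\ell_k/2$. The pairs $(x,y)$ that are first separated at level $k$ therefore contribute at most
\[
C\,\frac{\Pi_{k-1}}{\ell_{k-1}}\,\pi_k^2\Big(\frac{\ell_k}{\Pi_k}\Big)^2\sum_{i\ne j}(|i-j|\ell_k)^{-\alpha}
\le C\,\frac{\ell_{k-1}^{1-\alpha}}{\Pi_{k-1}}
\]
to $\E[\mathcal D_n]$. Pairs in a common interval of level $n$ contribute at most $C\ell_n^{1-\alpha}/\Pi_n$. As $\ell_k\le2^{-k}$,
\[
\E[\mathcal D_n]\le C\sum_{k\ge0}2^{-k(1-\alpha-\beta)}=:C_1 .
\]
By the Paley--Zygmund and Markov inequalities, the event $\{\varrho_n([0,1])\ge1/2,\ \mathcal D_n\le8C_1^2\}$ has probability at least $1/(8C_1)$. With at least that probability it occurs for infinitely many $n$. A weak limit along such $n$ is a nonzero measure on $K=\bigcap_nK_n$, and its energy is finite by lower semicontinuity. A set carrying such a measure has dimension at least $\alpha$ \cite[Theorem 4.27]{MP}.

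Intersect this event with the independent event $\{B_1\ge0\}$. Each $t\in K$ is the limit of a chain of retained intervals, and $t-u_k\le\delta\ell_k$ by the restriction on the indices of good children. By \eqref{eq:chain},
\[
B_t-B_{u_k-\ell_k}\ge y_k\sqrt{\ell_k}=(1+\delta)s_k\ell_k .
\]
Hence $R_t(\nu)\ge(1+\delta)\ell_k(s_k-\nu)^+$, and \eqref{eq:Nk} gives \eqref{eq:sparse}.
\end{proof}

\begin{lem}\label{lem:records}
Let $\alpha,\gamma,L_0,c_0$ be as in Lemma \ref{lem:sparse}, let $L\ge L_0$, and suppose that $I(m)<\infty$. On an event of probability at least $c_0$ determined by $(B_t,t\le1)$, there is a compact set $K\subseteq[0,1]$ with $\dim K\ge\alpha$ on which
\[
R_t[m]\ge4\gamma\big(\hI(m)-LH(m)-4Le^{-L}I(m)\big).
\]
The right side is infinite if $\hI(m)=\infty$.
\end{lem}

\begin{proof}
Let $s_0=1$, and let $s_k$ maximize $h_m$ on $[e^Ls_{k-1},\infty)$. A maximizer exists because $h_m$ is continuous and vanishes at infinity. Then $d_k\ge L$, and $\hh_m\le h_m(s_k)$ on $[e^Ls_{k-1},e^Ls_k]$. Thus
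\[
\sum_{k\ge1}d_kh_m(s_k)\ge\hI(m)-LH(m).
\]
Integrate \eqref{eq:sparse} against $m$ over $(s_{k-1},s_k]$ and sum over $k$. For $t\in K$, this gives
\[
R_t[m]\ge4\gamma\sum_{k\ge1}d_k\Big(h_m(s_k)-\frac{m([0,s_{k-1}])}{s_k}\Big).
\]
Now $d_k/s_k=d_ke^{-d_k}/s_{k-1}\le Le^{-L}/s_{k-1}$. Also, by the geometric growth of the $s_k$ and \eqref{F2},
\[
\sum_{k\ge0}\frac{m([0,s_k])}{s_k}\le\int\frac{2}{\nu\vee1}\,m(d\nu)\le4I(m).
\]
Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peak}(i) and (iv)]
Divide $[0,1]$ into $n$ equal intervals. On each, apply Lemma \ref{lem:records} to the restarted Brownian motion and the measure $m^{(\sqrt n)}$. The resulting events are independent. By \eqref{eq:scaled} and \eqref{eq:restart}, if $4Le^{-L}<1$,
\[
\cP(m)\ge\big(1-(1-c_0)^n\big)\,4\gamma\Big((1-4Le^{-L})\hI(m)-(L+\log\sqrt n)H(m)\Big).
\]
Choose $\gamma$ close to one and $\alpha=(1-\gamma)/2$, and then choose $L$ and $n$ large. These choices depend only on $\eta$, which proves (i).

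The upper bound in (iv) follows from \eqref{eq:upper8}. For the lower bound, use the increment of $B$ over $[1-(\nu\vee1)^{-2},1]$ to see that $\E[R_1(\nu)]\ge c/(\nu\vee1)$. By \eqref{F2}, $\cP(m)\ge cI(m)\ge cH(m)$. Part (i) with $\eta=1/2$ then gives $\hI(m)\le C\cP(m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}(ii)}

\begin{lem}\label{lem:thick}
For each $z\in(0,8)$ there is an integer $N\ge2$ such that, with $D=\sqrt N$, the following holds on an event of positive probability determined by $(B_t,t\le1)$. There is $t\in[0,1]$ for which
\begin{equation}\label{eq:thick}
\int_{D^{k-1}}^{D^k}R_t(\nu)\,d\nu\ge\frac z2\log D
\end{equation}
for every $k\ge1$.
\end{lem}

\begin{proof}
Choose $\delta>0$ with $8(1-6\delta)>z$. Take $N_k=N$ for all $k$, with $N$ large, and let $n=\lceil N^{1-\delta}\rceil$. For $N/4<i\le N/2$ and $x\in\R^N$, define
\[
\Gamma_i(x):=\int_1^{\sqrt N}\max_{0\le j\le n}\Big(\frac{x_{i-1}+\dots+x_{i-j}}{\sqrt N}-\frac{\nu j}N\Big)d\nu .
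\]
The integrand is nonnegative, and it is nondecreasing in $x$. Call child $i$ good if $N/4<i\le N/2$, \eqref{eq:adm} holds, and $\Gamma_i(\xi)\ge\frac z4\log N+1$.

Suppose that $B_1\ge0$ and that a chain of retained intervals shrinks to $t$. Let $J_k$ be child $i$ of $J_{k-1}$, and write $\xi=\xi^{J_{k-1}}$. Use the starting time $u_k-j\ell_k$ in the definition of $R_t$. By \eqref{eq:chain}, for $0\le j\le n$,
\[
D^{k-1}R_t(\nu D^{k-1})\ge\frac{\xi_{i-1}+\dots+\xi_{i-j}}{\sqrt N}-\frac{\nu(j+1)}N .
\]
Maximizing over $j$ and integrating over $\nu\in[1,D]$ shows that the left side of \eqref{eq:thick} is at least $\Gamma_i(\xi)-1/2$. So \eqref{eq:thick} holds. The retained intervals form a Galton--Watson tree independent of $B_1$. It remains to show that its mean number of offspring exceeds one when $N$ is large.

Fix $i\in(N/4,N/2]$. To estimate probabilities, represent $\zeta_{i-j}=\sqrt N(B'_{j/N}-B'_{(j-1)/N})$ for $1\le j\le n$, where $B'$ is a standard Brownian motion. Let $M'$ and $(S_l,Y_l)$ be associated with $B'$ as in \eqref{eq:Poisson}. Put $\tau=(\frac12-3\delta)\log N$ and
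\[
A:=\Big\{\sum_{l:\ N^{2\delta}\le S_l\le N^{1/2-\delta}}Y_l\ge8\tau\Big\}.
\]
The sum is compound Poisson with cumulant generating function $\tau\Lambda$. Since $\Lambda'(3/8)=8$, we have $\sup_\theta(8\theta-\Lambda(\theta))=3-1=2$. Cram\'er's theorem gives
\[
\P(A)=e^{-(2+o(1))\tau}=N^{-1+6\delta+o(1)} .
\]
On $A$, for large $N$, \eqref{eq:Poisson} implies that
\begin{equation}\label{eq:onA}
\int_{N^\delta}^{N^{1/2-\delta}}M'(\nu)\,d\nu\ge\tfrac12(1-N^{-\delta})^2\,8\tau\ge\frac z4\log N+2 .
\end{equation}
By \eqref{eq:late} and Gaussian tail bounds, the following hold outside an event of probability $O(N^{-2})$:
\begin{itemize}
\item[(a)] $B_u'<N^\delta u$ for all $u\ge N^{-\delta}$;
\item[(b)] the oscillation of $B'$ on $[(j-1)/N,j/N]$ is at most $N^{\delta-1/2}$ for each $j\le n$;
\item[(c)] $|B'_{n/N}|\le1$.
\end{itemize}
Under (a), the supremum defining $M'(\nu)$ is attained in $[0,n/N]$ for every $\nu\ge N^\delta$. Under (b), rounding the maximizer down to a multiple of $1/N$ reduces the integral in \eqref{eq:onA} by at most one. Thus, for large $N$, the event
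\[
\Big\{\Gamma_i(\zeta)\ge\frac z4\log N+1,\quad|\zeta_{i-1}+\dots+\zeta_{i-n}|\le\sqrt N\Big\}
\]
has probability at least $N^{-1+5\delta}$. It is independent of the event
\[
\Big\{\sum_{j<i-n}\zeta_j\in[\sqrt N,2\sqrt N],\quad\zeta_i\in[0,1],\quad\sum_{j>i}\zeta_j\le-4\sqrt N\Big\},
\]
whose probability is bounded below uniformly in $i$ and large $N$. On the intersection, $\bar\zeta\le0$, so $\xi\ge\zeta$ and child $i$ is good. The mean number of good children is therefore at least $cN^{5\delta}$, which exceeds one for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peak}(ii)]
Fix $z\in(0,8)$ and $q\in(0,1)$, and take $N$ and $D$ from Lemma \ref{lem:thick}. Restart $B$ on each of $N^{k_0}$ equal subintervals of $[0,1]$, and use \eqref{eq:restart} with $b=D^{k_0}$. If $k_0$ is large, then on an event of probability at least $q$ there is $t\in[0,1]$ satisfying \eqref{eq:thick} for all $k>k_0$.

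We pass from Lebesgue measure in \eqref{eq:thick} to $m$ by averaging over scales. Fix an integer $j\ge2$ and put $\nu_0=D^{k_0+j}$. For $\nu>\nu_0$, the interval $[\nu D^{-j},\nu]$ contains at least $j-1$ of the intervals $[D^{k-1},D^k]$ with $k>k_0$. For the time $t$ above, the substitution $y=\nu/b$ gives
\[
\int_1^{D^j}R_t[m^{(b)}]\frac{db}b
\ge\int_{(\nu_0,\infty)}\frac{m(d\nu)}\nu\int_{\nu D^{-j}}^\nu R_t(y)\,dy
\ge(j-1)\,z\log D\int_{(\nu_0,\infty)}\frac{m(d\nu)}{2\nu}.
\]
By \eqref{F2}, the last integral is $I(m)-I(1_{[0,\nu_0]}m)$. By \eqref{F1},
\[
I(1_{[0,\nu_0]}m)\le H(m)\log\nu_0+\frac{m([0,\nu_0])}{\nu_0}\le(\log\nu_0+4)H(m).
\]
Since $\cP(m)\ge\cP(m^{(b)})$ for $b\ge1$, we conclude that
\[
\cP(m)\ge\frac1{j\log D}\int_1^{D^j}\cP(m^{(b)})\frac{db}b
\ge qz\,\frac{j-1}j\Big(I(m)-(\log\nu_0+4)H(m)\Big).
\]
Choose $z,q,j$ so that $qz(j-1)/j\ge8-\eta$. None of the choices depends on $m$.
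\end{proof}

\subsection{Proof of Theorem \ref{thm:test} and Proposition \ref{prop:log}}

\begin{proof}[Proof of Theorem \ref{thm:test}]
We have $0\le W_t^w(x)-W_t(x)\le w(x)$. By dominated convergence, the initial condition changes each quantity in \eqref{eq:cZ} by a finite continuous function of $t$. So assume that $w=0$. Throughout, $m$ is the associated measure with $\varepsilon=0$.

For (i), fix $T$. Lemma \ref{lem:equiv} gives $\hI(m)<\infty$. For $a>0$, the process $\int_0^aW_{Tt}(x)x^{-2}dx$ is distributed as $R_t[1_{[b,\infty)}m]$, where $b=\mu(a)/\nu_T$. As $a\to0$ we have $b\to\infty$, and by dominated convergence
\[
\hI(1_{[b,\infty)}m)\le\int_1^\infty\hh_m(s\vee b)\frac{ds}s\longrightarrow0 .
\]
By \eqref{eq:upper8}, $\sup_{t\le T}\int_0^aW_t(x)x^{-2}dx\to0$ in mean, and hence almost surely by monotonicity. The quantities in \eqref{eq:cZ} are therefore uniform limits on $[0,T]$ of finite continuous functions. Continuity in $t$ of the distribution function and of the total mass gives continuity in $\bM$.

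For (ii), \eqref{A} and \eqref{eq:reversal} give $\E[\int_0^1W_t(x)x^{-2}dx]<\infty$. Thus $Z_t<\infty$ almost surely for each $t$, and $\mathcal E$ is almost surely Lebesgue null by Fubini's theorem. Take $T=1$, so that $Z_t=R_t[m]$. By Lemma \ref{lem:equiv} and \eqref{eq:scaled}, $I(m^{(b)})<\infty=\hI(m^{(b)})$ for every $b\ge1$.

Fix $\alpha\in(0,1)$, put $\gamma=(1-\alpha)/2$, and fix an interval $J$. Choose $n$ disjoint subintervals of $J$, each of length at most one. By Lemma \ref{lem:records} and \eqref{eq:restart}, each contains a subset of $\mathcal E$ of dimension at least $\alpha$ on an event of probability at least $c_0$. These events are independent, and $c_0$ does not depend on the lengths. Letting $n\to\infty$ gives $\dim(\mathcal E\cap J)\ge\alpha$ almost surely. Now take all rational $\alpha$ and all $J$ with rational endpoints.

The process $Z$ is an increasing limit of the continuous processes $Z(\varepsilon)$. Hence the sets $\{t:Z_t>y\}$ are open, and $\mathcal E$ is a $G_\delta$ set. These open sets are dense, so $Z$ is unbounded on the rationals of every interval. The same is true of any modification of $Z$. The total mass of an rcll path in $\bM$ is locally bounded, so no such modification of $\cZ^w$ exists.

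For (iii), we use the argument of Jeulin \cite{Jeulin}. Fix $T>0$. For $\nu\ge1$, Brownian scaling shows that $\nu R_1(\nu)$ stochastically dominates $\Xi:=\sup_{u\le1}(B_u-u)$, which is positive almost surely. Suppose that $A=\{R_1[m]\le n\}$ has positive probability for some $n$. Choose $y>0$ with $\P(\Xi\le y)\le\P(A)/2$. Then $\E[1_AR_1(\nu)]\ge y\P(A)/(2\nu)$ for $\nu\ge1$. Integrating against $m$ and using \eqref{F2} gives $I(m)<\infty$, which is \eqref{A}. So if \eqref{A} fails, then $Z_T=\infty$ almost surely. The assertion about $Z_*$ follows from \eqref{eq:reversal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
By \eqref{eq:phi} and Tonelli's theorem,
\[
\int_0^1\varphi^\uparrow(a)\frac{da}a\le2\int_0^1\int_0^{2a}\frac{dy}{y^2\mu(y)}\frac{da}a
=2\int_0^2\frac{\log(2/y)}{y^2\mu(y)}dy .
\]
This proves (i). For (ii), choose $u_1\ge1$ and $u_{k+1}\ge2u_k$ such that $\sum_k\psi(2u_k)/u_k<\infty$. Set
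\[
a_k=e^{-u_k},\qquad\frac1{\mu(a)}=\sum_{k\ge1}\frac1{u_k}\,\frac{a_ka^2}{a^2+a_k^2}.
\]
The sum is continuous and increases strictly from zero to a finite limit. Thus $\mu$ is a drift function with $\mu(\infty)>0$. Since $\psi(u)\le C(1+u)$,
\[
\int_0^1\frac{a_k\,\psi(\log(1/a))}{a^2+a_k^2}da
\le\frac\pi2\psi(2u_k)+\frac1{a_k}\int_0^{a_k^2}\psi(\log(1/a))\,da\le\frac\pi2\psi(2u_k)+C .
\]
Dividing by $u_k$ and summing proves the required integrability. On the other hand, $\varphi(a_k)\ge1/(2u_k)$. For each $k\ge2$, the interval $[a_k,a_{k-1}]$ therefore contributes at least $(u_k-u_{k-1})/(2u_k)\ge1/4$ to the integral in \eqref{Astar}. For $\psi(u)=(1+u)^\beta$, the choice $u_k=2^k$ is allowed and gives \eqref{example}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:general} and \ref{cor:eight}}

For integrable $X$ and a constant $x$, we have $\E|X-x|=2\E[(X-x)^+]-(\E[X]-x)$. To prove that $X\to x$ in $L^1$, it thus suffices to show that $\E[(X-x)^+]\to0$ and $\liminf\E[X]\ge x$.

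\begin{proof}[Proof of Corollary \ref{cor:general}]
In (i), $H_\varepsilon\le I_\varepsilon\le I_0<\infty$, while $\hI_\varepsilon\to\hI_0=\infty$ by monotone convergence. Let $X_\varepsilon=\sup_{t\le T}Z_t(\varepsilon)/\hI_\varepsilon$. Theorem \ref{thm:peak}(i) gives $\liminf\E[X_\varepsilon]\ge4$. Theorem \ref{thm:peak}(iii) gives $\E[(X_\varepsilon-2/\theta)^+]\to0$ for each $\theta\in(0,1/2)$. Letting $\theta\to1/2$ proves (i).

In (ii), $h_0$ vanishes on $(0,\mu(\infty)]$ and $\nu_T\le\mu(\infty)$, so $I_0=\E[Z_*]$. Since $h_0(u)\ge sh_0(s)/u$ for $u\ge s$, \eqref{eq:moments} gives $\operatorname{Var}[Z_*]\ge\frac32\sigma^4h_0(s)^2$ for every $s$. Hence $H_0^2\le\operatorname{Var}[Z_*]$, and Theorem \ref{thm:peak}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eight}]
By \eqref{eq:hp}, $h_0\le\tilde\lambda^{-1/p}\kappa^{1/p-1}$, which stays bounded as $p\to1^+$. Moreover, $h_0$ vanishes on $(0,\kappa]$ and decreases on $[2p\kappa/(p-1),\infty)$. It follows that
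\[
H_0=O(1),\qquad I_0=\E[\tZ_*]+O(1),\qquad \hI_0=I_0+O\Big(\log\frac1{p-1}\Big).
\]
Since $\E[\tZ_*]$ has order $(p-1)^{-1}$, the third limit follows from Theorem \ref{thm:peak}(ii) and \eqref{eq:upper8}. The first follows because $\operatorname{Var}[\tZ_*]=O(\E[\tZ_*])$ by \eqref{eq:moments}.

For the second, \eqref{eq:late} and Chebyshev's inequality give $\P(M_T(x)<M_*(x))\le\tilde\sigma^2/(T\tilde\mu(x)^2)$. By the Cauchy--Schwarz inequality,
\[
\E\int_0^\infty\frac{M_*(x)-M_T(x)}{x^2}dx
\le\frac{\tilde\sigma^3}{\sqrt T}\int_0^\infty\frac{dx}{x^2\tilde\mu(x)^2}
\le\frac{\tilde\sigma^3}{\sqrt T}\big(\tilde\lambda^{-2}+\kappa^{-2}\big).
\]
The second limit now follows from the first and \eqref{eq:reversal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:queue}}

\subsubsection{The Processing Time Distribution}
Let $b_n=(n!)^2$ and $c_n=b_n/n$, so that $b_{n-1}=c_n/n$. For $n\ge2$, let $G_n$ be the measure on $(b_{n-1},b_n]$ with
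\[
G_n((ac_n,b_n])=\mu(a)-\mu(n),\qquad 1/n\le a\le n .
\]
Write $g_n$ for its total mass and $g_n'=G_n((b_n/2,b_n])>0$. Choose $r_n$ increasing so rapidly that
\begin{equation}\label{eq:rn}
\sum_n\frac{e^{nb_n}g_n}{r_n}<\infty,\qquad
r_n\sum_{j>n}\frac{g_j}{r_j}\to0,\qquad
\frac{c_nr_{n-1}}{r_ng'_{n-1}}\to0 .
\end{equation}
After multiplying all $r_n$ by one constant, $G=\sum_{n\ge2}G_n/r_n$ is a probability measure. Let $F(dx)$ be the probability measure proportional to $x^{-1}G(dx)$, and let $v$ have distribution $F$. Then $F$ is continuous, it has all exponential moments, and $G(dx)=xF(dx)/\E[v]$. Since $g_n\to\infty$, \eqref{eq:rn} also gives $c_n(1+\log b_n)/r_n\to0$.

The $n$th queue has load $\rho_n=1-\kappa/r_n$ and arrival rate $\rho_n/\E[v]$. The capacity not used by jobs of size at most $x$ is
\[
\Delta_n(x):=1-\rho_nG([0,x])=\frac\kappa{r_n}+\rho_nG((x,\infty)).
\]
By \eqref{eq:rn}, $r_n\Delta_n(ac_n)=\kappa+\rho_n(\mu(a)-\mu(n)+o(1))$ uniformly for $a\in[1/n,n]$. Hence
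\begin{equation}\label{eq:drift}
r_n\Delta_n(ac_n)\to\mu(a),\qquad a\in(0,\infty],
\end{equation}
and $r_n\Delta_n(ac_n)\ge\mu(a)/2$ on $[1/n,1]$ for large $n$. Also $\Delta_n(x)\ge G((x,\infty))\ge g'_{n-1}/r_{n-1}$ for $x\le b_{n-1}/2$. Fix $\varepsilon\in(0,1]$. Splitting the integral at $b_{n-1}/2$ and $b_{n-1}$, we find for large $n$ that
\begin{equation}\label{eq:small}
\frac{c_n}{r_n}\int_1^{\varepsilon c_n}\frac{dx}{x^2\Delta_n(x)}
\le\frac{c_nr_{n-1}}{r_ng'_{n-1}}+2\varphi(1/n)+2\int_0^\varepsilon\frac{da}{a^2\mu(a)} .
\end{equation}
The first two terms tend to zero by \eqref{eq:rn}, \eqref{eq:phi} and \eqref{A}.

\subsubsection{Comparison with Truncated Workloads}
We compare the queue length with truncated workloads, in the manner of \cite{BBP}. Let $U_t^n(x)$ be the workload of an initially empty queue that receives only the arrivals of size at most $x$. It is stochastically dominated by its stationary version, so the Pollaczek--Khinchine formula gives
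\begin{equation}\label{eq:PK}
\E[U_t^n(x)]\le\frac{\sigma^2}{2\Delta_n(x)},\qquad x\in(0,\infty].
\end{equation}
Let $V_t^n(x)$ be the work in the SRPT queue held by jobs with remaining size at most $x$. Both $U^n(x)$ and $V^n(x)$ decrease at unit rate when positive, and they have the same jumps at arrivals. The only other jumps of $V^n(x)$ go from $0$ to $x$, when a larger job is served down to size $x$. It follows that
\[
U_t^n(x)\le V_t^n(x)\le U_t^n(x)+x .
\]
Each job contributes exactly one to $\int_0^\infty V_t^n(x)x^{-2}dx$, so this integral equals $Q_t^n$. At most one job has remaining size below one, since such a job is never preempted. For $x>b_n$, use $V_t^n(x)\le U_t^n(\infty)$. Together these facts yield
\begin{equation}\label{eq:sandwich}
0\le Q_t^n-\int_1^\infty\frac{U_t^n(x)}{x^2}dx\le1+\log b_n+\frac{U_t^n(\infty)}{b_n}.
\end{equation}
Put $\widetilde U_t^n(a)=U^n_{r_n^2t}(ac_n)/r_n$ and $Z_t^n(\varepsilon)=\int_\varepsilon^\infty\widetilde U_t^n(a)a^{-2}da$. By \eqref{eq:sandwich}, $\tQ^n\ge Z^n(\varepsilon)$ for large $n$. By \eqref{eq:small}--\eqref{eq:sandwich} and $c_n/b_n\to0$,
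\begin{equation}\label{eq:error}
\limsup_{n\to\infty}\sup_{t\ge0}\E\big[\tQ_t^n-Z_t^n(\varepsilon)\big]\le\sigma^2\int_0^\varepsilon\frac{da}{a^2\mu(a)} .
\end{equation}

\subsubsection{Passage to the Limit}
With time scaled by $r_n^2$ and space by $r_n$, the centered total input converges to $\sigma B$ by Donsker's theorem. The scaled and centered input from jobs larger than $ac_n$ is a martingale whose variance at time $t$ is at most $t\,\E[v^2;v>ac_n]/\E[v]$. It vanishes uniformly on bounded intervals by Doob's inequality. By \eqref{eq:drift} and the continuity of the reflection map, the processes $\widetilde U^n(a)$ converge jointly in distribution to $W(a)$ for any finite set of $a\in(0,\infty]$. Here $W(\infty)$ is defined by \eqref{def:W} with drift $\kappa$.

Write $Z_t^n(\varepsilon)=\int_0^{1/\varepsilon}\widetilde U_t^n(1/y)\,dy$. The integrand is monotone, so a Riemann sum of mesh $\delta$ has error at most $\delta\widetilde U_t^n(\infty)$. The same bound holds in the limit. Hence $Z^n(\varepsilon)$ converges in distribution, as a process, to the continuous process $Z(\varepsilon)$. Letting $\varepsilon\to0$ and using \eqref{eq:error} proves the convergence in (i). The moment bound follows from \eqref{eq:error} and $\E[Z_t^n(1)]\le\E[\widetilde U_t^n(\infty)]\le\sigma^2/(2\kappa)$.

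For (ii), we may take $J$ compact. For all $y>0$ and $\varepsilon\in(0,1]$,
\[
\liminf_{n\to\infty}\P\Big(\sup_{t\in J}\tQ_t^n>y\Big)\ge\P\Big(\sup_{t\in J}Z_t(\varepsilon)>y\Big).
\]
As $\varepsilon\to0$, the right side increases to $\P(\sup_{t\in J}Z_t>y)$, which equals one by Theorem \ref{thm:test}(ii). The statement for other disciplines follows from \cite{Schrage}. \qed

\end{document}
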